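# Replay-Muse: A human expert and AI team that provably converges faster than either member

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BO-Muse framework of Gupta et al., a human expert with a hidden model and an AI each propose one experiment per batch. The known regret bound is a generalized mean of a human rate and an AI rate. It requires a condition on the posterior variances at the unknown optimum, and for an under-exploring expert it is no smaller in order than the AI rate. We give an AI that attains the minimum of the two rates without this condition. It learns nothing about the expert's model and helps by repeating old experiments.

For an expert with finitely many features and a constant exploration weight, we determine the minimax regret over $S$ batches up to logarithmic factors. It is $\sqrt S$ if the weight exceeds the norm bound of the expert's model. Below that threshold, no AI improves on its own nonparametric rate. The expert alone has linear worst-case regret on both sides of the threshold.

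## 1 Introduction

Bayesian Optimization (BO) usually starts from a generic kernel, whereas an expert may know a few features that explain the objective. Such knowledge is hard to elicit. BO-Muse (Gupta et al., 2023) avoids elicitation by letting the expert and an AI propose experiments side by side and share the results. The expert is expected to explore too little, and the AI compensates by exploring more.

The aim is a team that converges faster than either member. The main theorem of Gupta et al. falls short of this aim, because its bound averages the two rates and so retains the order of the slower one. The difficulty is that the AI cannot see the expert's features, so it does not know which new experiments would help the expert.

We show that old experiments suffice. An expert can underrate the optimum for two reasons. One is shrinkage towards the prior mean in directions that have hardly been measured. The other is misleading noise in directions that have been measured. Repeating past experiments reduces the second error in every feature space at once. The expert's own exploration then has to cover only the first, and we prove that in the worst case no AI can take over that task.

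Our contributions are:

- An algorithm, Replay-Muse, whose regret is bounded by the minimum of a human rate and an AI rate (Theorem 1). For linear, polynomial and squared-exponential experts, any fixed fraction of the recommended exploration suffices (Corollary 1). The AI rate is $\sqrt{\breve\gamma_SS}$, in place of $\breve\gamma_S\sqrt S$.
- A sharp threshold on the expert's exploration weight, with matching bounds on both sides. Above it, the team is polynomially faster than either member (Theorem 2).
- A proof that the cost of under-exploration in Theorem 1 cannot be made polynomial by any AI (Theorem 3).

## 2 Background

### 2.1 Human machine partnerships

Xu et al. (2024) and Chang et al. (2025) prove no-harm guarantees: advice from an expert or a language model does not worsen the GP-UCB rate. Other methods gain from knowledge that the advisor hands over, such as preferences (Yuan et al., 2026) or a set of relevant variables (Thomas et al., 2026). In our setting the AI sees only the expert's experiments and their outcomes.

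Learners with bounded optimism can fail on their own (Banihashem et al., 2023). Ben Yahmed et al. (2026) prove guarantees for LinUCB with any constant radius on curved action sets, and exhibit linear regret on a polytope. We make no geometric assumption on the expert's features.

Extra observations are studied for finite-armed bandits by Degenne et al. (2018). Random or space-filling queries are added to BO by Kim and Sanz-Alonso (2025) and Kim et al. (2026), whose bounds rely on the smoothness of the model over the design space. Our bounds are uniform over bounded feature maps. To our knowledge, neither this uniform guarantee nor the threshold has been established before.

### 2.2 Bayesian Optimization

We seek a maximizer $x^\star$ of $f^\star:\mathbb X\to\mathbb R$ from observations $y=f^\star(x)+\nu$, where the noise is i.i.d. and $\Sigma$-sub-Gaussian. We choose units in which the noise parameter of the Gaussian process (GP) model is $1$. For a kernel $K$ with Gram matrix $\mathbf K$, the posterior mean and variance are

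$$\mu(x)=\mathbf y^{\rm T}(\mathbf K+I)^{-1}\mathbf k(x),\qquad \sigma^2(x)=K(x,x)-\mathbf k(x)^{\rm T}(\mathbf K+I)^{-1}\mathbf k(x).$$

The maximum information gain on $n$ points is the supremum of $\frac12\ln\det(I+\mathbf K)$, with repeated points allowed. We write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space (RKHS), which we assume separable. Hats refer to the human and breves to the AI. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

### 2.3 The BO-Muse bound

Let $M_\theta(u,v)=(\frac12(u^\theta+v^\theta))^{1/\theta}$. Theorem 1 of Gupta et al. (2023) bounds the batch regret $R_S$, defined in Section 4, by

$$\frac{R_S}{S}\le\ln M_{-\theta_\downarrow}\big(e^{\hat H},e^{\breve H}\big),\qquad \hat H\asymp\sqrt{\hat\chi_S\hat\gamma_S/S},\quad \breve H\asymp\sqrt{\breve\chi_S\breve\gamma_S/S}. \tag{1}$$

Here $\gamma$ denotes information gain and $\chi\asymp\gamma+\ln(1/\delta)$ is the recommended exploration level.

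The hypothesis of that theorem has the form $M_{\theta_s}(e^{\hat h_s},e^{-\breve h_s})\le1$ for every $s$, with $\theta_s\ge\theta_\downarrow$. The quantity $\hat h_s$ is the human's shortfall in exploration multiplied by a posterior standard deviation at $x^\star$, and $\breve h_s$ is the AI's corresponding surplus.

If the human under-explores in the first batch, this forces $\theta_\downarrow\le(\ln2)/\hat h_1$, regardless of $S$. The right side of (1) is then at least

$$-\theta_\downarrow^{-1}\ln\tfrac12\big(1+e^{-\theta_\downarrow\breve H}\big)=\big(\tfrac12-o(1)\big)\breve H\qquad\text{as }\breve H\to0 .$$

So (1) gives such a team no improvement in rate over the AI's GP-UCB bound.

## 3 The Human Optimization Model

As in BO-Muse, the human uses an evolving kernel $\hat K_s$ and the enlarged-confidence rule of Bogunovic and Krause (2021). The posterior $\hat\mu_{s-1},\hat\sigma_{s-1}$ is computed with $\hat K_s$ from all experiments in the first $s-1$ batches. The human's kernel, parameters and tie-breaking may depend on the history, provided that the following conditions always hold.

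**(H1)** There is a fixed kernel $\hat K$ with $\hat K(x,x)\le\kappa$ such that every $\hat K-\hat K_s$ is positive semidefinite.

Let $\hat\gamma_s\ge1$ be a nondecreasing upper bound on the maximum information gain of $\hat K$ on $2s$ points. Put $\hat\chi_s=\hat\gamma_s+\ln(1/\delta)$, which agrees with the definition in BO-Muse up to constant factors.

**(H2)** There is a function $f_s^\#$ with $\|f_s^\#\|_{\hat K_s}\le\hat B$ and $\|f_s^\#-f^\star\|_\infty\le\hat\epsilon_s\le E/\sqrt s$.

**(H3)** For some $\hat\beta_s\in[0,\hat\zeta_\uparrow\hat\chi_S]$, the design $\hat x_s$ maximizes

$$\hat a_s(x)=\hat\mu_{s-1}(x)+\big(\hat\beta_s^{1/2}+\hat\epsilon_s\sqrt{2s}\big)\hat\sigma_{s-1}(x).$$

Conditions (H2) and (H3) follow Gupta et al. Condition (H1) is our way of making the information gain of an evolving model precise. It holds for a fixed kernel and for a human who adds, drops or downweights features from a fixed pool. It also holds for a human who moves among finitely many kernels, with $\hat K$ their sum.

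The AI knows none of these quantities. In the upper bounds, $C$ denotes a constant depending only on $\Sigma,\kappa,\hat B,E$ and $\hat\zeta_\uparrow$. Its value may change from line to line.

## 4 Framework

We keep the protocol and the regret of BO-Muse. In each batch $s=1,\dots,S$, the human proposes $\hat x_s$ and the AI proposes $\breve x_s$. Both then see the outcomes $\hat y_s$ and $\breve y_s$. The regret is

$$R_S=\sum_{s=1}^S\min\{\hat r_s,\breve r_s\},\qquad \hat r_s=f^\star(x^\star)-f^\star(\hat x_s),\quad \breve r_s=f^\star(x^\star)-f^\star(\breve x_s).$$

The AI has a *solver*: any bandit algorithm whose cumulative regret on $f^\star$ over $S$ evaluations is at most a known number $\breve U$, with probability at least $1-\delta$. We enlarge $\breve U$ if necessary so that $\breve U\ge\Sigma\sqrt{6S\ln(2/\delta)}$.

### 4.1 The Replay-Muse Algorithm

For $j\ge1$, *epoch* $j$ is the set of batches $\mathbb I_j=\{2^{j-1}+1,\dots,2^j\}$. Put $\lambda_k=2^{k-1}/k^2$.

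> **Algorithm 1: Replay-Muse**
>
> **Input:** the budget $S$, a solver and its bound $\breve U$. Replay is initially on, and the queue is empty.
>
> For $s=1,\dots,S$:
>
> 1. If $s$ begins epoch $j$, form a new queue. For each $k$ with $5\le k\le j$, it contains $\lfloor\lambda_k\rfloor$ copies of every experiment, human or AI, from batches $1,\dots,2^{j-k}$.
> 2. If replay is on and $s$ is odd, take $\breve x_s$ from the queue, or choose it arbitrarily if the queue is empty. Otherwise let $\breve x_s$ be the solver's next design.
> 3. Evaluate $\hat x_s$ and $\breve x_s$ and share both outcomes. Give the solver only the outcomes of its own designs.
> 4. If replay is on and $s$ is even, compute $G_s=\sum_{t\le s,\ t\text{ even}}(2\breve y_t-\hat y_{t-1}-\hat y_t)$. If $G_s>2\breve U$, turn replay off permanently.

The schedule makes the number of copies of each old experiment grow almost linearly in time. Step 4 gives all remaining AI experiments to the solver once the human has fallen clearly behind it. Testing against a candidate regret bound is familiar from bandit model selection (Cutkosky et al., 2020).

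### 4.2 Convergence and Regret Bounds

**Theorem 1.** *Let $S\ge2$ and $0<\delta<1/5$. For an arbitrary human, Replay-Muse has $R_S\le6\breve U+4\|f^\star\|_\infty$ with probability at least $1-2\delta$.*

*Now assume (H1)–(H3). Fix any $\eta>0$ and put $q=2+\hat\chi_S/\eta^2$. With probability at least $1-5\delta$,*

$$R_S\le C\min\Big\{\Lambda\sqrt{\hat\chi_S\hat\gamma_SS},\ \breve U\Big\} \tag{2}$$

*in each of the following cases.*

*(a) If $\hat\beta_s^{1/2}\ge\hat B+\eta$ for all $s\ge\sqrt S$, then (2) holds with $\Lambda=q^{Cq}$.*

*(b) Suppose that $\hat\beta_s^{1/2}\ge\hat B+\eta$ and $\hat K_s=\hat K$ for all $s$, that the RKHS of $\hat K$ has dimension at most $m$, and that $\hat\gamma_S\ge m$. Then (2) holds with $\Lambda=(Cq^3\ln^2S)^{(m+1)/2}$.*

All proofs are in the appendix. Case (a) gives the direct strengthening of (1).

**Corollary 1.** *Assume (H1)–(H3) and fix $\hat\zeta>0$, however small. Suppose that one of the following holds:*

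- *$\hat\beta_s\ge\hat\zeta\hat\chi_s$ for all $s$, and $\hat\gamma_s=\Theta(\ln^as)$ for some $a>0$;*
- *$\hat\beta_s\ge\hat\zeta\hat\chi_S$ for all $s\ge\sqrt S$, and $\hat\gamma_S\to\infty$.*

*Then, for large $S$, with probability at least $1-5\delta$,*

$$R_S=O\Big(\min\big\{\sqrt{\hat\chi_S\hat\gamma_SS},\ \breve U\big\}\Big).$$

The first alternative covers the information-gain bounds of all three expert models listed by Gupta et al.: linear, polynomial and squared-exponential. The conclusion corresponds to $\theta_\downarrow=\infty$ in (1), a value that their hypothesis excludes for an under-exploring human. Nothing is assumed about the variances at $x^\star$.

Case (b) lets the human's exploration weight stay constant forever. We may take $\hat\gamma_S=m(1+\ln(1+2\kappa S))$. For fixed $m$ and $\eta$ this gives

$$R_S\le\sqrt S\,\big(\ln(S/\delta)\big)^{O(m)},$$

uniformly over bounded feature maps, however narrow or ill-conditioned the features are.

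### 4.3 Tuning Parameter Selection

Only the solver and $\breve U$ need to be chosen. We use the following result of Li and Scarlett (2022, Theorem 1). Suppose $\mathbb X$ is finite, $\breve K(x,x)\le1$ and $\|f^\star\|_{\breve K}\le\breve B$. Then Batched Pure Exploration is a solver with

$$\breve U=\tilde O\Big(\big(\breve B+\sqrt{\ln(|\mathbb X|/\delta)}\big)\sqrt{\breve\gamma_SS}\Big).$$

For the Matérn kernel of smoothness $\alpha$ on $[0,1]^d$, the functions in an RKHS ball are uniformly Hölder continuous. Applying the result on a grid of size polynomial in $S$ gives $\breve U=\tilde O(S^{(\alpha+d)/(2\alpha+d)})$.

The improved AI rate therefore comes from this solver. Theorem 1 shows that it can be attained together with the human rate.

## 5 Comparison with the Human and the AI Alone

Fix $\hat B,\breve B>0$ and $m\ge2$. Let $\breve K$ be a Matérn kernel of smoothness $\alpha$ on $\mathbb X=[0,1]^d$, and let the noise be standard Gaussian. An *instance* consists of a continuous feature map $p:\mathbb X\to\mathbb R^m$ with $\|p(x)\|\le1$ and an objective

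$$f^\star=w^{\rm T}p,\qquad\|w\|\le\hat B,\qquad\|f^\star\|_{\breve K}\le\breve B.$$

The human uses the kernel $p(x)^{\rm T}p(x')$ and chooses the lexicographically least maximizer of $\hat\mu_{s-1}+b\,\hat\sigma_{s-1}$, for a constant $b>0$. The AI may know everything except $p$ and $w$.

**Theorem 2.** *The worst-case expected regret over instances, minimized over AI strategies where there is an AI, is as follows.*

| Who proposes designs | Regret |
|---|---|
| Human alone, any $b$ | $\Theta(S)$ |
| AI alone, choosing both designs of each batch | $\tilde\Theta(S^{(\alpha+d)/(2\alpha+d)})$ |
| Team, $b<\hat B$ | $\tilde\Theta(S^{(\alpha+d)/(2\alpha+d)})$ |
| Team, $b>\hat B$ | $\tilde\Theta(\sqrt S)$ |

*Replay-Muse attains both team rates without knowing $b$, $\hat B$ or $m$.*

The first two rows are known phenomena (Banihashem et al., 2023; Scarlett et al., 2017), which we verify for this class. The last two rows are the new result. The usual confidence width is the sum of a norm term and a noise term. With finitely many features, an AI can make up for the whole noise term, but for no fraction of the norm term.

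The factor $\Lambda$ in Theorem 1 grows quickly with $m$ and $q$. Some superpolynomial growth is necessary.

**Theorem 3.** *Fix $b>\hat B=1$ and let the noise be standard Gaussian. For every large $S$ there are a finite domain and $m=O(\ln^2S)$ with the following property. For every AI there are $p$ and $f^\star=w^{\rm T}p$, with $p(x)\in\mathbb R^m$, $\|p(x)\|\le1$ and $\|w\|=1$, for which the human above gives*

$$\Pr\{R_S\ge S/(10m)\}\ge\exp(-O(\ln^4S)).$$

At this confidence level, $m$, $q$ and $\hat\chi_S$ are all polylogarithmic in $S$. Hence no AI can guarantee the human term of (2) with $\Lambda$ polynomial in $m$, $q$ and $\ln S$.

## 6 Conclusion

By repeating past experiments, an AI can give an under-exploring expert nearly the convergence rate of a well-calibrated one, while keeping its own guarantee. It needs no access to the expert's model. For experts with finitely many features and a constant exploration weight, the norm bound of their model is the threshold for a worst-case improvement in rate.

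## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.
- A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.
- A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.
- C.-Y. Chang et al. LLINBO: Trustworthy LLM-in-the-loop Bayesian optimization. arXiv:2505.14756, 2025.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- R. Degenne, E. Garcelon and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. UAI, 2018.
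- S. Gupta et al. BO-Muse: A human expert and AI teaming framework for accelerated experimental design. arXiv:2303.01684, 2023.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- H. Kim, J. Hong and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.
- H. Kim and D. Sanz-Alonso. Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration. SIAM/ASA J. Uncertainty Quantification, 2025.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
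- A. Thomas et al. Expert-guided Bayesian optimization for sustainable protein design. arXiv:2611.40257, 2026.
- J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
- W. Xu, M. Adachi, C. N. Jones and M. A. Osborne. Principled Bayesian optimisation in collaboration with human experts. NeurIPS, 2024.
- X. Yuan et al. Unleashing LLMs in Bayesian optimization: Preference-guided framework for scientific discovery. arXiv:2605.17976, 2026.

## A Appendix

### A.1 Notation and Information Gain

Number the experiments by $x_{2s-1}=\hat x_s$ and $x_{2s}=\breve x_s$, with noise $\nu_l$ at $x_l$. Let $\phi(x)=\hat K(x,\cdot)$ and $\|v\|_U^2=\langle v,Uv\rangle$. Define

$$A_s=\sum_{l\le2s}\phi(x_l)\otimes\phi(x_l),\qquad V_s=I+A_s,\qquad\xi_s=\sum_{l\le2s}\nu_l\phi(x_l),$$

$$z_s=\|\xi_s\|_{V_s^{-1}},\qquad\omega_s=\|\phi(\hat x_s)\|_{V_{s-1}^{-1}},\qquad u_s=\omega_s+s^{-1/2}.$$

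We abbreviate $\gamma=\hat\gamma_S$, $\chi=\hat\chi_S$, $L=2\Sigma^2\chi$ and $\hat R_n=\sum_{s\le n}\hat r_s$. By (H1) and (H2), $\|f^\star\|_\infty\le\hat B\sqrt\kappa+E$.

We have $\ln\det V_S\le2\gamma$, $\det V_s\ge(1+\omega_s^2)\det V_{s-1}$ and $\omega_s^2\le\kappa$. As in Srinivas et al. (2010), these give $\sum_{s\le S}\omega_s^2\le2\kappa\gamma/\ln(1+\kappa)$. Therefore

$$\sum_{s\le S}u_s\le C\sqrt{\gamma S},\qquad\min_{t\in\mathbb I_j}u_t^2\le C\gamma2^{-j}\quad\text{whenever }2\le2^j\le S. \tag{3}$$

### A.2 Mathematical Preliminaries

The first lemma is the self-normalized supermartingale of Abbasi-Yadkori et al. (2011), started at an arbitrary batch. Kernel versions are due to Chowdhury and Gopalan (2017) and Whitehouse et al. (2023). We include a proof of the form we need.

**Lemma 1.** *For fixed $\rho>0$ and $n\ge0$, the process*

$$W^\rho_{n,s}=\exp\left(\frac{\|\xi_s-\xi_n\|^2_{(\rho I+A_s)^{-1}}}{2\Sigma^2}\right)\left(\frac{\det(I+A_n/\rho)}{\det(I+A_s/\rho)}\right)^{1/2},\qquad s\ge n,$$

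*is a supermartingale with initial value $1$.*

*Proof.* Divide the noise by $\Sigma$ and add one experiment at a time. Let $U$ be the current regularized operator, $\xi$ the noise sum since batch $n$, and $\phi,\nu$ the next feature vector and noise. Put $a=\|\phi\|^2_{U^{-1}}$ and $c=\langle\phi,U^{-1}\xi\rangle$. Both are determined before $\nu$ is drawn. By the Sherman–Morrison formula, the process is multiplied by

$$(1+a)^{-1/2}\exp\left(\frac{a\nu^2+2c\nu-c^2}{2(1+a)}\right)=\mathbb E_{g\sim\mathcal N(c,a)}\,e^{g\nu-g^2/2}.$$

This factor has conditional mean at most $1$, by sub-Gaussianity. ∎

By Ville's inequality, for each fixed $\rho$, with probability at least $1-\delta$,

$$\|\xi_s\|^2_{(\rho I+A_s)^{-1}}\le\Sigma^2\big(\ln\det(I+A_s/\rho)+2\ln(1/\delta)\big)\quad\text{for all }s\le S. \tag{4}$$

Let $\mathcal E$ be this event for $\rho=1$. On $\mathcal E$ we have $z_s^2\le L$ for all $s\le S$.

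### A.3 Notes on the Human Model

Let $N_s(x)$ be the noise part of $\hat\mu_{s-1}(x)$, obtained by replacing each observation $y_l$ by $\nu_l$. The next lemma treats misspecification as in Bogunovic and Krause (2021).

**Lemma 2.** *For all $x$ and $s\le S$,*

$$|N_s(x)|\le z_{s-1}\hat\sigma_{s-1}(x),\qquad\hat\sigma_{s-1}(x)\le\|\phi(x)\|_{V_{s-1}^{-1}}. \tag{5}$$

*On $\mathcal E$, moreover,*

$$f^\star(x)-f^\star(\hat x_s)\le C\sqrt\chi\,u_s+|N_s(x)|+\big(\hat B-\hat\beta_s^{1/2}\big)\hat\sigma_{s-1}(x). \tag{6}$$

*Proof.* Let $\phi'$, $V'$, $\mathbf K'$ and $\mathbf k'$ refer to the kernel $\hat K_s$ on the first $s-1$ batches. For any vector $\mathbf c$,

$$\Big\|\sum_lc_l\phi'(x_l)\Big\|^2_{V'^{-1}}=\mathbf c^{\rm T}\big(I-(I+\mathbf K')^{-1}\big)\mathbf c\le\|\mathbf c\|^2. \tag{7}$$

By (H1), the middle expression does not decrease when $\hat K_s$ is replaced by $\hat K$. Taking $c_l=\nu_l$ and applying Cauchy–Schwarz gives the first part of (5). The second part follows from

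$$\hat\sigma^2_{s-1}(x)=\min_{\mathbf c}\big\{\hat K_s(x,x)-2\mathbf c^{\rm T}\mathbf k'(x)+\mathbf c^{\rm T}\mathbf K'\mathbf c+\|\mathbf c\|^2\big\},$$

which is also monotone in the kernel. Both arguments hold for every history, so $\hat K_s$ may depend on the data.

With $\Delta_l=f^\star(x_l)-f_s^\#(x_l)$, we have

$$\hat\mu_{s-1}(x)-f_s^\#(x)=\Big\langle\phi'(x),V'^{-1}\Big(\sum_l\Delta_l\phi'(x_l)-f_s^\#\Big)\Big\rangle+N_s(x).$$

By (7) and (H2),

$$|\hat\mu_{s-1}(x)-f^\star(x)|\le(\hat B+\hat\epsilon_s\sqrt{2s})\hat\sigma_{s-1}(x)+\hat\epsilon_s+|N_s(x)|.$$

Apply this at $x$ and at $\hat x_s$. On $\mathcal E$ it gives

$$f^\star(x)\le\hat a_s(x)+\hat\epsilon_s+|N_s(x)|+(\hat B-\hat\beta_s^{1/2})\hat\sigma_{s-1}(x),$$

$$\hat a_s(\hat x_s)\le f^\star(\hat x_s)+\hat\epsilon_s+\big(\hat\beta_s^{1/2}+\hat B+3E+\sqrt L\big)\omega_s.$$

Since $\hat a_s(x)\le\hat a_s(\hat x_s)$ and $\hat\beta_s\le\hat\zeta_\uparrow\chi$, inequality (6) follows. ∎

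### A.4 The Regret Bound

Lemmas 3–5 concern the run in which step 4 is omitted, so that replay is always on.

**Lemma 3.** *If $0\le i<j$ and $2^j\le s\le S$, then $A_s\succeq\lambda_{j-i}A_{2^i}$.*

*Proof.* Put $k=j-i$. If $k\le4$, then $\lambda_k\le1$ and the claim is immediate. Otherwise, the queue of epoch $j$ has length at most

$$\sum_{k'\ge5}\lambda_{k'}2^{j-k'+1}=2^j\sum_{k'\ge5}k'^{-2}\le2^{j-2}.$$

This is the number of odd batches in the epoch, so the whole queue is evaluated. Counting the original experiments as well gives $A_{2^j}\succeq(1+\lfloor\lambda_k\rfloor)A_{2^i}$. ∎

For case (a), we show that replay suppresses old noise, and that recent noise can be large in only a few windows.

**Lemma 4.** *In case (a), $\hat R_S\le q^{Cq}\sqrt{\chi\gamma S}$ with probability at least $1-3\delta$.*

*Proof.* Let $k\ge1$ be the least integer with $\lambda:=\lambda_k\ge4L/\eta^2$. Then $k\le C\ln q$. Put $n_l=2^{l(k+1)}$, and call the set of batches $(n_l,n_{l+1}]$ *window* $l$. A window is *complete* if $n_{l+1}\le S$. We work on $\mathcal E$ and on the event (4) for $\rho=1/\lambda$.

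*Old noise.* Let $t$ lie in the last epoch of a complete window $l$. Then $t-1\ge2^kn_l$, so $A_{t-1}\succeq\lambda A_{n_l}$ by Lemma 3. In particular, $\ln\det(I+\lambda A_{n_l})\le2\gamma$. By (4),

$$\|\xi_{n_l}\|^2_{V_{t-1}^{-1}}\le\frac1\lambda\|\xi_{n_l}\|^2_{(\lambda^{-1}I+A_{n_l})^{-1}}\le\frac L\lambda\le\frac{\eta^2}4. \tag{8}$$

*Recent noise.* Call a complete window $l$ *loud* if it contains a batch $s$ with $\|\xi_s-\xi_{n_l}\|_{V_s^{-1}}>\eta/2$, and *quiet* otherwise. Let $\tau_l$ be the first such batch, or $n_{l+1}$ if the window is quiet.

By Lemma 1, optional stopping and successive conditioning, the product of $W^1_{n_l,\tau_l}$ over all complete windows has mean at most $1$. Suppose that $T$ windows are loud. Since $\det V_{\tau_l}\le\det V_{n_{l+1}}$, the determinants telescope, and the product is at least $\exp(T\eta^2/(8\Sigma^2)-\gamma)$. By Markov's inequality, with probability at least $1-\delta$,

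$$T\le T_0:=\lfloor4L/\eta^2\rfloor.$$

We work on this event too.

If $t$ lies in the last epoch of a quiet window, (8) gives $z_{t-1}\le\eta$. If also $t\ge\sqrt S$, then (5) and (6) at $x^\star$ give

$$\hat r_t\le C\sqrt\chi\,u_t. \tag{9}$$

*All batches.* Put $D=2^{(k+1)(T_0+2)}\le q^{Cq}$. Consider a batch $s$ in window $l$ with $D\sqrt S<s\le S$. Since $n_{l+1}/D\ge s/D>\sqrt S$, the windows $l-T_0-1,\dots,l-1$ exist, are complete and begin after $s/D$. At least one of them is quiet. By (3), its last epoch contains a batch $t<s$ that satisfies (9) and has $u_t^2\le C\gamma D/s$.

Apply (6) in batch $s$ with $x=\hat x_t$. By (5), $\hat\sigma_{s-1}(\hat x_t)\le\omega_t$ and $|N_s(\hat x_t)|\le\sqrt L\,\omega_t$. Hence

$$\hat r_s=\hat r_t+f^\star(\hat x_t)-f^\star(\hat x_s)\le C\sqrt\chi\,(u_s+u_t)\le C\sqrt\chi\,\big(u_s+\sqrt{\gamma D/s}\big).$$

The batches $s\le D\sqrt S$ cost at most $CD\sqrt S$ in total. Summing and using (3) completes the proof. ∎

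For case (b), we track the human's variance at $x^\star$. Replay reduces the part that lies in measured directions. If the remaining part dominates, the human is optimistic about $x^\star$, which also forces the variance to be small. A loss occurs when the number of measured directions increases, and this happens at most $m$ times.

**Lemma 5.** *In case (b), $\hat R_S\le(Cq^3\ln^2S)^{(m+1)/2}\sqrt{\chi\gamma S}$ with probability at least $1-2\delta$.*

*Proof.* Define $\rho$ by $\sqrt\rho=\min\{1,\eta^2/(16L)\}$, so that $1/\rho\le Cq^2$. We work on $\mathcal E$ and on the event (4) for this $\rho$. Let $P_s$ project onto the eigenspaces of $A_s$ with eigenvalue greater than $\rho$. Put

$$v_s=\|\phi(x^\star)\|_{V_s^{-1}},\qquad h_s=\|P_s\phi(x^\star)\|_{V_s^{-1}}\le v_s.$$

*Directions with small eigenvalues carry little noise.* We have $\ln\det(I+A_s/\rho)\le2\gamma+m\ln(1/\rho)$ and $m\le\gamma$. By (4) and the inequality $1+\ln(1/\rho)\le2/\sqrt\rho$,

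$$\|(I-P_s)\xi_s\|^2\le2\rho\,\|\xi_s\|^2_{(\rho I+A_s)^{-1}}\le2\rho L\big(1+\ln(1/\rho)\big)\le4L\sqrt\rho\le\eta^2/4.$$

Split $N_s(x^\star)=\langle\phi(x^\star),V_{s-1}^{-1}\xi_{s-1}\rangle$ using $P_{s-1}$, which commutes with $V_{s-1}$. This gives $|N_s(x^\star)|\le\sqrt L\,h_{s-1}+\frac\eta2v_{s-1}$. Substituting into (6),

$$0\le\hat r_s\le C\sqrt\chi\,(u_s+h_{s-1})-\tfrac\eta2v_{s-1}.$$

Consequently,

$$v_{s-1}^2\le Cq\,(u_s^2+h_{s-1}^2),\qquad\hat r_s\le C\sqrt\chi\,(u_s+v_{s-1}). \tag{10}$$

*Stretches of constant rank.* For $1\le2^j\le S$, put

$$m_j=\operatorname{rank}P_{2^j},\qquad c_j=\max\{\gamma,\,2^jv_{2^j}^2\}.$$

The operators $A_s$ increase with $s$, so $\operatorname{rank}P_s$ is nondecreasing and $v_s$ is nonincreasing. In particular, $c_0\le C\gamma$ and $c_{j+1}\le2c_j$.

Suppose that $m_i=m_j$ and $j\ge i+2$. By (3), choose $t\in\mathbb I_j$ with $u_t^2\le C\gamma2^{-j}$. Then $P_{t-1}$ also has rank $m_i$. Lemma 3 gives $A_{t-1}\succeq\lambda A_{2^i}$, where

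$$\lambda=\lambda_{j-1-i}\ge2^{j-i-2}/j^2.$$

By monotonicity of eigenvalues, each of the $m_i$ largest eigenvalues $\ell$ of $A_{t-1}$ exceeds $\lambda\rho$. It therefore satisfies $(1+\ell)^{-1}\le2(\lambda\rho+\ell)^{-1}$. These are exactly the eigenvalues selected by $P_{t-1}$. Since $\lambda\rho I+A_{t-1}\succeq\lambda\rho V_{2^i}$, we obtain

$$h_{t-1}^2\le2\|\phi(x^\star)\|^2_{(\lambda\rho I+A_{t-1})^{-1}}\le\frac{2v_{2^i}^2}{\lambda\rho}\le\frac{8j^2c_i}{\rho\,2^j}.$$

Now (10) and $v_{2^j}\le v_{t-1}$ give $c_j\le Cq^3(\ln^2S)\,c_i$. The same bound holds for $j\in\{i,i+1\}$, because $c_{i+1}\le2c_i$.

*Conclusion.* The sequence $m_j$ has at most $m+1$ stretches of constant value. Passing from one stretch to the next multiplies $c_j$ by at most $2$. Hence $c_j\le(Cq^3\ln^2S)^{m+1}\gamma$ for every $j$. By monotonicity of $v_s$ and $v_0^2\le\kappa$,

$$v_{s-1}^2\le(Cq^3\ln^2S)^{m+1}\gamma/s\qquad\text{for all }s\le S.$$

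Summing the second inequality of (10) and using (3) completes the proof. ∎

**Proof of Theorem 1.** The solver sees only its own experiments, each with fresh noise. Its run is therefore distributed as an initial segment of a stand-alone run. Let $R'_s$ be its regret through batch $s$. Then $0\le R'_s\le\breve U$ for all $s$, with probability at least $1-\delta$.

While replay is on and $s$ is even,

$$G_s=\hat R_s-2R'_s+Y_s,$$

where $Y_s$ is a sum of $s/2$ independent terms, each sub-Gaussian with variance proxy $6\Sigma^2$. By the maximal inequality, $|Y_s|\le\Sigma\sqrt{6S\ln(2/\delta)}\le\breve U$ for all such $s$, with probability at least $1-\delta$. We work on these two events.

Let $\tau$ be the batch in which replay is turned off, with $\tau=S$ if this never happens. Let $n\ge0$ be the largest even number below $\tau$. Then $G_n\le2\breve U$, so $\hat R_n\le5\breve U$. Batches $n+1,\dots,\tau$ cost at most $4\|f^\star\|_\infty$. The later batches cost at most $\breve U$, because each contains a design of the solver. Thus

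$$R_S\le6\breve U+4\|f^\star\|_\infty.$$

This proves the first claim. Under (H1)–(H3), it also gives $R_S\le C\breve U$.

Couple the actual run with the run that omits step 4, using the same noise and internal randomness. The two agree through batch $\tau$. By Lemma 4 or Lemma 5, outside a further event of probability $3\delta$,

$$\hat R_\tau\le\hat U:=\Lambda\sqrt{\chi\gamma S}.$$

If replay is never turned off, then $R_S\le\hat R_S\le\hat U$. Otherwise $\hat U\ge\hat R_\tau\ge G_\tau-\breve U>\breve U$, so $R_S\le C\breve U\le C\hat U$. This proves (2). ∎

**Proof of Corollary 1.** In either alternative there is a constant $c>0$ such that $\hat\beta_s\ge c\chi$ for all $s\ge\sqrt S$, once $S$ is large. Put $\eta=\frac12\sqrt{c\chi}$. For large $S$ we have $\eta\ge\hat B$. Case (a) then applies with the constant $q=2+4/c$. ∎

### A.5 Proof of Theorem 2

The upper bounds for the AI and the team follow from Theorem 1 and Section 4.3 with $\delta=1/S$. The upper bound for the human alone is trivial.

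For the lower bounds we use bump functions, following Bull (2011) and Scarlett et al. (2017). Fix a smooth function $\psi\ge0$ with maximum $1$, supported inside the open unit cube. The Matérn RKHS is norm-equivalent to the Sobolev space of order $\alpha+d/2$. On the cube it therefore contains the constants, and a copy of $\psi$ whose support is shrunk by a factor $n$ has norm $O(n^\alpha)$. Unused feature coordinates are set to zero. Constants in this section may depend on all the fixed parameters.

**The human alone.** Take the single feature $p=\psi$ and $f^\star=w_1\psi$, with $w_1>0$ small and fixed. The first design is a peak of $\psi$. The acquisition function then becomes $\psi(x)(y_1/2+b/\sqrt2)$. With a probability that does not depend on $S$, we have $y_1<-\sqrt2b$. The human then chooses a zero of $\psi$, where observations do not change the posterior. Every later design has regret $w_1$.

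**Every team has regret $\Omega(\sqrt S)$.** Take three disjoint bumps $\psi_i$ of height $1$, and three unit vectors $v_i\in\mathbb R^2$ at mutual angles $2\pi/3$. Let

$$p=\sum_i\psi_iv_i,\qquad f_i=\Delta v_i^{\rm T}p,\qquad\Delta=1/(6\sqrt S).$$

These are instances for large $S$. The maximum of $f_i$ is $\Delta$, and $f_i\le0$ outside bump $i$.

Every batch misses at least one bump. Under the zero objective, some bump $i$ is therefore missed by at least $S/3$ batches in expectation. The Kullback–Leibler divergence from that run to the run with $f_i$ is at most $S\Delta^2$. By Pinsker's inequality, their total variation distance is at most $1/6$. The expected regret under $f_i$ is thus at least $\Delta S/6$.

**The team with $b<\hat B$.** The human will settle on one design, much as in the polytope example of Ben Yahmed et al. (2026). We must also show that no AI can dislodge the human or locate the optimum itself.

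*Instances.* Fix $b<b'<w_2<\hat B$. Choose $r\in(0,1)$ so small that $w_1=rb'$ satisfies $w_1^2+w_2^2\le\hat B^2$ and $w_1\|1\|_{\breve K}\le\breve B/2$. Put

$$n_0=\big\lceil(S\ln^2S)^{1/(2\alpha+d)}\big\rceil,\qquad M=n_0^d,\qquad\tau=c\,n_0^{-\alpha}.$$

Divide $\mathbb X$ into $M$ equal cubes. Let $g_i$ be the copy of $\psi$ in cube $i$, scaled to height $\tau$. Define

$$p_i=(1-g_i,\ rg_i),\qquad f_i=w^{\rm T}p_i=w_1+r(w_2-b')g_i.$$

For a sufficiently small constant $c\le1$, these are instances.

*A reference run.* Draw $i$ uniformly. Run the AI on the constant objective $w_1$, with a dummy human who always proposes the origin. This run is independent of $i$. Put $t_l=g_i(x_l)$ and $Q=\sum_{l\le2S}t_l^2$. Each design lies in the support of at most one $g_i$, so

$$\mathbb EQ\le\frac{2S\tau^2}M\le\frac2{\ln^2S},\qquad\mathbb E\sum_{l\le2S}\frac{t_l}{\sqrt l}\le\frac{2\sqrt{2S}\,\tau}M\le\frac3{\ln S}. \tag{11}$$

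By Doob's inequality, $\mathbb E\max_n(\sum_{l\le n}t_l\nu_l)^2\le4\,\mathbb EQ$.

Let $\bar y_n=(n+1)^{-1}\sum_{l\le n}y_l$. A Gaussian union bound shows that, with probability $1-o(1)$,

$$|\bar y_n-w_1|\le C\sqrt{(\ln S)/n}\qquad\text{for all }n\le2S. \tag{12}$$

*What the real human would do.* Write $p_{(l)}=p_i(x_l)=e_1+t_l(-1,r)$, where $e_1,e_2$ is the standard basis. Let $U_n=I+\sum_{l\le n}p_{(l)}p_{(l)}^{\rm T}$. On the reference data, the real human's estimate would be $\hat w_n=U_n^{-1}\sum_{l\le n}y_lp_{(l)}$. Since $\sum_{l\le n}(y_l-\bar y_n)=\bar y_n$,

$$U_n(\hat w_n-\bar y_ne_1)=(-1,r)\sum_{l\le n}t_l(y_l-\bar y_n)+\bar y_n\sum_{l\le n}t_lp_{(l)}.$$

By (7) and (12),

$$\|\hat w_n-\bar y_ne_1\|\le\sqrt2\,\Big|\sum_{l\le n}t_l\nu_l\Big|+C\sqrt{\ln S}\,\Big(\sum_{l\le2S}\frac{t_l}{\sqrt l}+\sqrt Q\Big).$$

By (11) and Doob's bound, the right side tends to zero in probability, uniformly in $n\le2S$.

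The event that $\bar y_n\ge r(b+b')/2$ for all $n\ge1$ has a probability $\pi_0>0$ that does not depend on $S$. Indeed, the increments $y_l-r(b+b')/2$ have positive mean, so their partial sums from $l=2$ onward have a finite infimum. The independent variable $y_1$ is unbounded above. Hence, with probability at least $\pi_0-o(1)$,

$$\hat w_{n,1}\ge r(\hat w_{n,2}+b)\qquad\text{for all }1\le n\le2S. \tag{13}$$

The acquisition value $a(z)=\hat w_n^{\rm T}z+b\|z\|_{U_n^{-1}}$ is convex in the feature vector $z$. Every $p_i(x)$ lies on the segment from $e_1$ to $re_2$. By (13), $a(e_1)\ge a(re_2)$, and this also holds before any data are seen. The origin has feature vector $e_1$, so the real human would choose it in every batch.

*Change of measure.* Let $\mathcal G$ be the event that the real human would always choose the origin, and that at most $S/2$ AI designs have $g_i>0$. The expected number of such designs is at most $S/M$. So $\mathcal G$ has reference probability at least $\pi_0-o(1)$.

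Now replace the objective by $f_i$, keeping the dummy human. The divergence between the joint laws of $i$ and the run is $\frac12r^2(w_2-b')^2\,\mathbb EQ=o(1)$. Thus $\mathcal G$ still has probability at least $\pi_0-o(1)$. On $\mathcal G$, the runs with the dummy and the real human coincide, and

$$R_S\ge\tfrac12r(w_2-b')\tau S=\Omega\big(S^{(\alpha+d)/(2\alpha+d)}/\ln S\big).$$

Some $i$ therefore has expected regret of at least this order.

**The AI alone.** The class of instances does not depend on $b$, so we may use the objectives $f_i$ constructed for any value below $\hat B$. Let the AI choose both designs of each batch, and keep only the second condition in $\mathcal G$. The bound on $\mathbb EQ$ in (11) is unchanged, and $\mathcal G$ has reference probability at least $1-4/M$. The same change of measure gives the same lower bound. ∎

### A.6 Proof of Theorem 3

The construction adds up small negative errors over many coordinates, an idea used against Thompson sampling by Hamidi and Bayati (2020). We supply new coordinates at every time scale, so that the AI cannot correct the errors quickly enough. Constants may depend on $b$.

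*Instances.* Let $C_1$ be a large absolute integer, and put

$$J=\lceil\log_4(16S)\rceil,\qquad k=C_1J,\qquad m=Jk+1,\qquad\varepsilon=b/k.$$

Label the basis of $\mathbb R^m$ by $e_0$ and $e_{ji}$, for $1\le j\le J$ and $1\le i\le k$. The domain contains $Jk$ *decoys*. Decoy $(j,i)$ has *level* $j$ and feature vector $2^{-j}e_{ji}$.

There are $2S$ further points. One of them, the *needle*, is chosen uniformly and has feature vector $(1,\dots,1)/(10m)$. The others have feature vector zero. Take $w=e_0$. Then $f^\star=1/(10m)$ at the needle and $f^\star=0$ elsewhere.

Consider the reference run in which the needle's feature vector is also zero. It is independent of the needle's location, and it agrees with the real run until the needle is chosen.

*A noise event.* For a level-$j$ decoy evaluated $n$ times, put $t=n4^{-j}$. We may represent $2^{-j}$ times the sum of its outcomes as $Z(t)$, using an independent standard Brownian motion $Z$ for each decoy. The posterior is diagonal. The decoy's coordinate has posterior mean $Z(t)/(1+t)$, and its acquisition value is

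$$2^{-j}\left(\frac{Z(t)}{1+t}+\frac b{\sqrt{1+t}}\right).$$

Let $\mathcal B$ be the event that, for every decoy,

$$|Z(t)+2bt|\le\varepsilon\ \text{ on }[0,1],\qquad Z(t)\le-b\sqrt{1+t}\ \text{ on }[1,2S].$$

By the Brownian small-ball estimate and the Cameron–Martin formula, the first condition has probability at least $e^{-2b^2}e^{-C/\varepsilon^2}$. It implies $Z(1)\le-1.8b$.

Suppose that $Z(2^l)\le-1.8b\,2^{l/2}$. With a positive probability that does not depend on $l$, the increment over $[2^l,2^{l+1}]$ stays below $0.05b\,2^{l/2}$ and ends below $-b\,2^{l/2}$. This gives the second condition on that interval, and it gives $Z(2^{l+1})\le-1.8b\,2^{(l+1)/2}$. There are $O(J)$ such intervals. Each decoy therefore meets both conditions with probability at least $e^{-CJ^2}$, and $\Pr(\mathcal B)\ge e^{-CJ^4}$.

Call a decoy *fresh* if $t\le1/8$. Since $\varepsilon\le b/8$, the following hold on $\mathcal B$ for a decoy of level $j$:

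1. Its coordinate has posterior mean at most $\varepsilon$, and its acquisition value is at most $2b\,2^{-j}$.
2. If it is fresh, its acquisition value is at least $b\,2^{-j-1}$.
3. If $t\ge1$, its acquisition value is at most $0$.
4. If it is not fresh, its coordinate has posterior mean at most $-b/(8(1+t))$.

*The human never chooses the needle.* Fix a batch, and let $j$ be the lowest level that contains a fresh decoy. Such a level exists, because the decoys of level $J$ are always fresh. The needle's acquisition value would be at most

$$\frac1{10m}\Big(\text{sum of the coordinates' posterior means}+b\sqrt m\Big).$$

If $j=1$, this is at most $b/5$. By fact 2, a fresh decoy has value at least $b/4$.

Suppose that $j\ge2$. The fresh decoy was fresh in all earlier batches. By facts 1–3, the human has so far chosen only decoys of level at most $j+2$, and only while they had $t<1$. The total number of experiments so far, including the AI's, is therefore at most

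$$2k\sum_{j'\le j+2}4^{j'}\le43k\,4^j.$$

So the decoys of level $j-1$ have average $t$ at most $172$, and none of them is fresh. By fact 4 and Jensen's inequality, the posterior means of their coordinates sum to at most $-bk/1400$. The needle's acquisition value is then at most

$$\frac1{10m}\Big(m\varepsilon+b\sqrt m-\frac{bk}{1400}\Big)\le\frac{bk}{10m}\Big(\frac2{C_1}+\sqrt{\frac2{C_1}}-\frac1{1400}\Big),$$

which is negative for large $C_1$. In both cases the human strictly prefers a decoy.

*Conclusion.* In the reference run, the AI visits at most $S$ of the $2S$ possible needle locations. Conditional on that run, it misses the needle with probability at least $1/2$. With probability at least $\frac12e^{-CJ^4}$, the needle is therefore never evaluated in the real run, and $R_S=S/(10m)$. Some fixed location of the needle attains this probability. ∎

### A.7 Discussion of Limitations

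The results use the batch regret of BO-Muse, which charges only the better design in each batch. They do not bound the total regret of the repeated experiments. Algorithm 1 needs the budget $S$ in advance. Its constants have not been optimized, and it has not been tested with human participants.

Theorem 2 is a minimax statement, so its hard instances may depend on $S$. It leaves the boundary case $b=\hat B$ open. Theorem 3 excludes a polynomial $\Lambda$ in high-probability bounds, but it does not determine the best $\Lambda$ or settle the analogous question in expectation. Finally, when $\hat\gamma_s$ grows polynomially, Corollary 1 requires exploration proportional to $\hat\chi_S$. We do not know whether a small multiple of $\hat\chi_s$ suffices in that case.
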